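# In the M/G/1, Knowing Job Sizes Is Worth the Most When They Are Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean response time in the M/G/1 is minimized by SRPT when job sizes are known and by the Gittins policy when only their distribution is known. The ratio of the two means measures the value of job size information. We determine its maximum exactly, at every load. Among finite-mean job size distributions satisfying standard smoothness assumptions, the exponential distribution is the unique maximizer. The proof writes both means in terms of a concave curve whose slope is the rank function of *monotonic Gittins* (M-Gittins), then establishes a sharp reverse Hardy inequality for such curves.

We also prove a bound that does not involve the load. If Gittins keeps $n$ jobs in the system on average, then M-Gittins is within a factor $\log n+\log\log n+O(1)$ of SRPT as $n\to\infty$. This is tight up to the $O(1)$ term.

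## 1 Introduction

How well one can schedule an M/G/1 depends on what one knows about the jobs. With exact sizes, *shortest remaining processing time* (SRPT) minimizes mean response time [8]. With only the size distribution, the *Gittins* policy does [4, 13]. No way of measuring or predicting job sizes can gain more than the gap between these two policies.

Scully, Grosof, and Harchol-Balter [11] study this gap one distribution at a time, as a byproduct of their analysis of M-Gittins. In heavy traffic, Gittins stays within a constant factor of SRPT for Pareto-like tails, but it falls behind by an unbounded factor for many lighter tails. At the other extreme, the two policies coincide for deterministic sizes. The gap thus peaks somewhere in between, which raises a question:

> *At a given load, which job size distribution makes knowing job sizes most valuable?*

We show that the answer is the exponential distribution, whatever the load.

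Exponential sizes are known to be the worst case for Gittins, because they leave it no better than processor sharing. This does not settle the question, since making sizes more variable can help *both* policies by unbounded factors. We must show that SRPT never gains proportionally more than Gittins.

Our main tool is the M-Gittins rank function. It was introduced in [11] to handle multiple servers, but we use it as a system of coordinates for the single-server queue. It is the slope of a concave curve $V$. We express the performance of Gittins as a weighted integral of $V^{-2}$. We then bound the performance of SRPT from below by the same integral, with $V$ replaced by an average of itself. The scheduling question thereby becomes an inequality about concave functions.

Under the assumptions of Section 2, our contributions are as follows:

- We prove that exponential sizes uniquely maximize the ratio of Gittins to SRPT in the M/G/1 at every load (Theorem 3.1).
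- We bound the ratio of M-Gittins to SRPT in terms of queue length alone (Theorem 3.2).
- Using a known multiserver bound and its stability assumption, we show that any fixed number of servers has the same worst-case ratio, up to an additive error that vanishes in heavy traffic (Corollary 3.3).

Section 3 states these results and compares them with prior work. Section 4 reduces them to three intermediate results, which we prove in Sections 5–7.

## 2 Preliminaries

We consider a preempt-resume M/G/1 with arrival rate $\lambda$, job size distribution $X$ with tail $\bar F$, and load $\rho=\lambda\mathbf E[X]\in(0,1)$. Let $\delta=1-\rho$. We write $T^\pi$ for response time under policy $\pi$ and $N^\pi=\lambda\mathbf E[T^\pi]$ for the mean number of jobs. Logarithms are natural.

Throughout, we adopt the smoothness assumptions of [11]: the hazard rate and the expected remaining size are continuous, piecewise-monotonic functions of age. We assume nothing about the tail beyond $\mathbf E[X]<\infty$.

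For an age $a$, let

$$\varphi(a)=\lambda\bar F(a),\qquad \bar\rho(a)=1-\int_0^a\varphi(t)\,dt,\qquad u(a)=\bar\rho(a)+a\varphi(a)=1-\lambda\mathbf E[X\mathbf 1(X\le a)],$$

$$\tau(a)=\int_0^a t\varphi(t)\,dt=\int_0^a\bigl(\bar\rho(t)-\bar\rho(a)\bigr)dt,\qquad A(a)=\int_0^a\bar\rho(t)\,dt=\tau(a)+a\bar\rho(a).$$

We set $\varphi(\infty)=0$ and $\bar\rho(\infty)=u(\infty)=\delta$.

### 2.1 Rank Functions

Gittins and M-Gittins each serve the job of least rank, breaking ties in arrival order. Their rank functions are

$$r^{\text{Gittins}}(a)=\inf_{b>a}\frac{\bar\rho(a)-\bar\rho(b)}{\varphi(a)-\varphi(b)},\qquad r^{\text{M-Gittins}}(a)=\max_{b\le a}r^{\text{Gittins}}(b).$$

For $r>0$, let $b_r(a)=\inf\{b\ge a: r^{\text{Gittins}}(b)>r\}$, with $\inf\emptyset=\infty$, and let $z(r)=b_r(0)$.

A *valley* is a maximal interval $(y,z)$ on which the M-Gittins rank is constant. The *age cutoffs* $y_x$ and $z_x$ of a size $x$ are the endpoints of its valley. If $x$ is in no valley, then $y_x=z_x=x$.

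### 2.2 Known Formulas

We use four known facts about the M/G/1.

**(K1)** *The Gittins game* [13, Section VI]. The age $b_r(a)$ maximizes $\bar\rho(b)-r\varphi(b)$ over $b\in[a,\infty]$.

**(K2)** *Gittins.* Let $W(r)$ be the steady-state mean, under Gittins, of the service needed for every job present to complete or exceed rank $r$. This is nondecreasing in $r$, and

$$N^{\text{Gittins}}=\int_0^\infty\frac{W(r)}{r^2}\,dr,\qquad W(r)=\frac1{\bar\rho(z(r))}\int_0^\infty\bigl(\bar\rho(a)-\bar\rho(b_r(a))\bigr)da.$$

The first identity, now called WINE, is from [12]. The second is the mean relevant work formula of [14]. Its integral equals $\lambda/2$ times the summed second moments of the service a job receives in the maximal age intervals of rank at most $r$.

**(K3)** *SRPT* [9].

$$N^{\text{SRPT}}=\lambda\mathbf E\left[\frac{\tau(X)}{u(X)^2}\right]+\int_0^\infty\frac{\varphi(a)}{u(a)}\,da.$$

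**(K4)** *M-Gittins* [11, 15].

$$N^{\text{M-Gittins}}=\lambda\mathbf E\left[\frac{\tau(z_X)}{\bar\rho(y_X)\bar\rho(z_X)}+\frac{X}{\bar\rho(y_X)}\right].$$

## 3 Main Results

Define

$$s(\rho)=\int_0^\rho\frac{dq}{\bigl(1-\rho+q+q\log(\rho/q)\bigr)^2},\qquad C(\rho)=\frac{\rho}{(1-\rho)\,s(\rho)}.$$

We will see that $s(\rho)$ is the mean number of jobs in an M/M/1 under SRPT.

**Theorem 3.1.** *In an M/G/1 as in Section 2, at every load $\rho\in(0,1)$,*

$$\frac{\mathbf E[T^{\text{Gittins}}]}{\mathbf E[T^{\text{SRPT}}]}\le C(\rho),$$

*with equality if and only if $X$ is exponential.*

Numerically, $C(0.5)\approx1.4$, $C(0.9)\approx2.8$, and $C(0.99)\approx5.7$. For example, at 90% load, perfect size predictions never improve on Gittins by a factor of 3. Writing $L=\log\frac1{1-\rho}$, we show in Appendix A that

$$C(\rho)=L+\log L+o(1)\qquad\text{as }\rho\to1.\tag{3.1}$$

A heavily loaded system can still have short queues if its job sizes are very variable. Our second result shows that size information can be very valuable only when queues are long. It also applies to M-Gittins.

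**Theorem 3.2.** *In an M/G/1 as in Section 2, let $n=N^{\text{Gittins}}$. For every $\theta\ge2$,*

$$\frac{\mathbf E[T^{\text{Gittins}}]}{\mathbf E[T^{\text{SRPT}}]}\le\frac{\mathbf E[T^{\text{M-Gittins}}]}{\mathbf E[T^{\text{SRPT}}]}\le\theta\bigl(1+2(n+1)e^{-\theta}\bigr)^2.$$

For large $n$, choosing $\theta=\log(n\log n)$ gives $\log n+\log\log n+O(1)$, uniformly in $X$ and $\rho$. The M/M/1 has $n=\rho/\delta$, so by (3.1) this is tight up to the $O(1)$ term.

Finally, consider $k$ servers of speed $1/k$. Let Gittins-$k$ and SRPT-$k$ serve the $k$ jobs of best priority. Let $\mathbf E[T^{\text{OPT-}k}]$ be the infimum of mean response time over $k$-server policies that know job sizes.

**Corollary 3.3.** *Fix $k$ and assume, as in [5], that Gittins-$k$ and SRPT-$k$ are stable for $\rho<1$. Then as $\rho\to1$,*

$$\sup_X\frac{\mathbf E[T^{\text{Gittins-}k}]}{\mathbf E[T^{\text{OPT-}k}]}=C(\rho)+o(1),$$

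*where the supremum is over distributions as in Section 2, at load $\rho$.*

### 3.1 Relationship to Prior Work

The closest result is due to Bansal, Kamphorst, and Zwart [2]. They ask how far the best size-blind policy can be from SRPT, noting that the gap might conceivably be much larger than in the M/M/1. They prove that a randomized multilevel feedback policy is within a factor $O(L)$ of SRPT in heavy traffic, given a bounded moment of order above 2. This matches the order of Bansal's M/M/1 result [1], which in our notation says $C(\rho)\sim L$.

- Theorem 3.1 replaces this order bound by the exact worst case and identifies the distribution attaining it. It holds at all loads and allows infinite variance.
- The result of [2] allows renewal arrivals, and its policy does not know the size distribution. Ours does not subsume it in these respects.

For a fixed distribution in suitable tail classes, the heavy-traffic scaling of mean response time is known under SRPT [7], foreground-background [6], and Gittins and M-Gittins [11]. These results are not uniform in the distribution, so they cannot compare distributions at a fixed load.

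Theorem 3.2 is a stochastic counterpart of the $O(\log m)$ competitive ratio for size-blind scheduling of $m$ adversarial jobs [3]. It has leading constant 1 and involves only the mean number of jobs present.

## 4 Technical Overview

The formulas (K2) and (K3) look unrelated. To compare them, we index ages by $p=\varphi(a)$, the arrival rate of jobs larger than $a$.

### 4.1 Two Concave Curves

**The SRPT curve.** For $p\in(0,\lambda)$, let $x(p)$ be the least age with $\varphi(x(p))=p$. If $p$ is uniform on $(0,\lambda)$, then $x(p)$ is distributed as $X$. Define

$$U(p)=\delta+\int_0^p x(q)\,dq=\bar\rho(x(p))+p\,x(p)=\min_{a\ge0}\bigl(\bar\rho(a)+pa\bigr).\tag{4.1}$$

Then $U(0)=\delta$, $U(\lambda)=1$, and $U(\varphi(a))=u(a)$.

**The Gittins curve.** For $r,p\ge0$, define

$$d(r)=\max_{b\in[0,\infty]}\bigl(\bar\rho(b)-r\varphi(b)\bigr),\qquad V(p)=\inf_{r\ge0}\bigl(d(r)+rp\bigr).$$

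The function $d$ is convex, Lipschitz, and nonincreasing. It has $d(0)=1$, $d(r)<1$ for $r>0$, and $d(r)\to\delta$ as $r\to\infty$.

The function $V$ is continuous, concave, and nondecreasing. It has $V(0)=\delta$, $V(p)=1$ for $p\ge\lambda$, and $V(\varphi(a))\ge\bar\rho(a)$ for all $a$.

Let $R=V'$. Statements about $R(p)$ refer to points of differentiability. At such points, $V(p)=d(R(p))+pR(p)$.

Let $p_r=\varphi(z(r))$. By (K1), $-p_r$ is a subgradient of $d$ at $r$. Therefore

$$V(p_r)=d(r)+rp_r=\bar\rho(z(r)),\qquad R(p)\ge r\ \text{ for }p<p_r,\qquad R(p)\le r\ \text{ for }p>p_r.\tag{4.2}$$

One can thus think of $R(p)$ as the M-Gittins rank at age $x(p)$.

The two curves are linked by the Hardy-type averaging operator

$$Hf(p)=p\int_p^\infty\frac{f(q)}{q^2}\,dq,$$

which is linear, preserves order, and fixes constants.

### 4.2 Intermediate Results

Our first step puts Gittins and SRPT in a common form (Section 5).

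**Proposition 4.1.** *There is a measure $\mu$ on $(0,\infty)$ of mass $\rho$ such that, with $B(r)=\delta r+\int\min\{r,c\}\,\mu(dc)$,*

$$N^{\text{Gittins}}=\int_0^\lambda\frac{B(R)}{V^2}\,dp,\qquad N^{\text{SRPT}}\ge\int_0^\lambda\frac{B(R)}{U^2}\,dp,\qquad U\le HV\ \text{ on }(0,\lambda].$$

*If $X$ is exponential, both inequalities are equalities.*

The second step compares $V$ with $HV$ (Section 6).

**Proposition 4.2.** *For every $c\in(0,\infty]$,*

$$\int_0^\lambda\frac{\min\{R,c\}}{V^2}\,dp\le C(\rho)\int_0^\lambda\frac{\min\{R,c\}}{(HV)^2}\,dp.$$

*For $c=\infty$, equality holds if and only if $V$ is affine until it reaches 1.*

The load-free bound uses a cruder but pointwise comparison (Section 7).

**Proposition 4.3.** *We have*

$$N^{\text{SRPT}}=\int_0^\lambda\frac{A(x(p))}{U(p)^2}\,dp,\qquad N^{\text{M-Gittins}}\le\int_0^\lambda\frac{A(x(p))}{V(p)^2}\,dp.$$

*Moreover, with $n=N^{\text{Gittins}}$, for every $\theta\ge2$ and almost every $p\in(0,\lambda)$,*

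$$U(p/\theta)\le\bigl(1+2(n+1)e^{-\theta}\bigr)V(p).$$

### 4.3 From Intermediate Results to Main Results

*Proof of Theorem 3.1.* Integrate Proposition 4.2 against $\mu(dc)$ and add $\delta$ times its $c=\infty$ case. By Proposition 4.1,

$$N^{\text{Gittins}}\le C(\rho)\int_0^\lambda\frac{B(R)}{(HV)^2}\,dp\le C(\rho)\int_0^\lambda\frac{B(R)}{U^2}\,dp\le C(\rho)N^{\text{SRPT}}.$$

If $X$ is exponential, then $R$ is constant on $(0,\lambda)$, and every step is an equality.

Conversely, suppose every step is an equality. Because $\delta>0$, the $c=\infty$ case is tight. So $V(p)=\delta+\rho\min\{p/\lambda',1\}$ for some $\lambda'\le\lambda$. Equality in the second step then forces $U=HV$ on $(0,\lambda']$. In particular $U(\lambda')=1$, and since $U$ is strictly increasing, $\lambda'=\lambda$. Differentiating $U=HV$ gives $x(p)=\mathbf E[X]\log(\lambda/p)$, so $X$ is exponential. ∎

*Proof of Theorem 3.2.* The first inequality is the optimality of Gittins. For the second, note that $A(x(p))$ is nonincreasing in $p$. Proposition 4.3 therefore gives

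$$N^{\text{SRPT}}\ge\frac1\theta\int_0^\lambda\frac{A(x(p/\theta))}{U(p/\theta)^2}\,dp\ge\frac{N^{\text{M-Gittins}}}{\theta\bigl(1+2(n+1)e^{-\theta}\bigr)^2}.\qquad∎$$

*Proof of Corollary 3.3.* We use two further known bounds.

- For $\pi$ equal to Gittins or SRPT, $N^{\pi\text{-}k}\le N^\pi+\kappa L$, where $\kappa=3.78(k-1)$. See [10] or [5, Theorem 4.1].
- For every size distribution, $N^{\text{SRPT}}\ge L$ [16].

One fast server can imitate $k$ slow ones, so $N^{\text{OPT-}k}\ge N^{\text{SRPT}}$ and $N^{\text{Gittins-}k}\ge N^{\text{Gittins}}$. The ratio in question is thus at most $(N^{\text{Gittins}}+\kappa L)/N^{\text{SRPT}}$. We consider two cases.

- If $N^{\text{SRPT}}\ge L^2$, Theorem 3.1 bounds the ratio by $C(\rho)+\kappa/L$.
- Otherwise $N^{\text{Gittins}}\le C(\rho)L^2=O(L^3)$. Theorem 3.2 with $\theta=3\log L$ bounds the ratio by $O(\log L)+\kappa$, uniformly in $X$. This is below $C(\rho)$ for $\rho$ near 1.

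For the lower bound, exponential sizes give a ratio of at least

$$\frac{C(\rho)s(\rho)}{s(\rho)+\kappa L}\ge C(\rho)-\frac{\kappa L\,C(\rho)^2\,\delta}{\rho}=C(\rho)-o(1).\qquad∎$$

## 5 A Common Form for Gittins and SRPT

This section proves Proposition 4.1. The weight $B$ comes from playing the Gittins game at every age. Let

$$g_r(a)=\max_{b\in[a,\infty]}\Bigl(r\bigl(\varphi(a)-\varphi(b)\bigr)-\bigl(\bar\rho(a)-\bar\rho(b)\bigr)\Bigr),\qquad\Gamma(r)=\int_0^\infty g_r(a)\,da,$$

and set $B(r)=r-\Gamma(r)$.

The function $g_r(a)$ is convex in $r$ and lies in $[0,r\varphi(a)]$. The ratio $g_r(a)/r$ tends to $0$ as $r\to0$, by continuity of $\varphi$. It tends to $\varphi(a)$ as $r\to\infty$, by taking $b=\infty$.

By dominated convergence, $\Gamma$ is convex with $\Gamma(0)=0$, initial slope $0$, and limiting slope $\rho$. Hence $\Gamma(r)=\int(r-c)^+\mu(dc)$ for a measure $\mu$ on $(0,\infty)$ of mass $\rho$. This gives $B$ the form stated in Proposition 4.1.

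**Lemma 5.1.** $N^{\text{Gittins}}=\int_0^\lambda B(R)\,V^{-2}\,dp$.

*Proof.* By (K1), the maximum defining $g_r(a)$ is attained at $b_r(a)$. So $\int_0^\infty(\varphi(a)-\varphi(b_r(a)))\,da$ is a subgradient of $\Gamma$ at $r$. For almost every $r$, the integral in the formula for $W(r)$ therefore equals $r\Gamma'(r)-\Gamma(r)$. By (K2) and (4.2),

$$N^{\text{Gittins}}=\int_0^\infty\Bigl(\frac{\Gamma(r)}r\Bigr)'\frac{dr}{V(p_r)},\qquad\text{where}\quad\frac1{V(p_r)}=\frac1\delta-\int_0^{p_r}\frac{R}{V^2}\,dp.$$

By (4.2), the sets $\{p<p_r\}$ and $\{r<R(p)\}$ differ by a null set in the plane. Exchanging the order of integration gives

$$N^{\text{Gittins}}=\frac\rho\delta-\int_0^\lambda\frac{\Gamma(R)}{V^2}\,dp.$$

The result follows because $\int_0^\lambda R\,V^{-2}\,dp=1/\delta-1=\rho/\delta$. ∎

In the next two lemmas we abbreviate $x=x(p)$ and write

$$\tilde B(p)=A(x)-xV(p)+R(p)U(p).$$

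**Lemma 5.2.** $N^{\text{SRPT}}=\int_0^\lambda A(x)\,U^{-2}\,dp=\int_0^\lambda\tilde B\,U^{-2}\,dp$.

*Proof.* The first term of (K3) is $\int_0^\lambda\tau(x)U^{-2}\,dp$. In the second term, substitute $1/u(a)=1+\int_{\varphi(a)}^\lambda xU^{-2}\,dp$ and exchange integrals to get

$$\rho+\int_0^\lambda\frac{x\,(\bar\rho(x)-\delta)}{U^2}\,dp=\int_0^\lambda\frac{x\,\bar\rho(x)}{U^2}\,dp.$$

Here we used $\int_0^\lambda xU^{-2}\,dp=\rho/\delta$. Adding the two terms proves the first equality.

For the second equality, $(RU-xV)/U^2$ is the derivative of $V/U$. This quotient is absolutely continuous and equals 1 at both $0$ and $\lambda$, so its derivative integrates to zero. ∎

**Lemma 5.3.** $\tilde B(p)=R(p)-\int_0^{x}g_{R(p)}(a)\,da$. *In particular,* $\tilde B(p)\ge B(R(p))$.

*Proof.* Fix $a<x$ and $r>R(p)$. By (4.2), $\varphi(z(r))=p_r\le p<\varphi(a)$, so $z(r)>a$. The maximizer $z(r)$ in the definition of $d(r)$ is thus feasible in the definition of $g_r(a)$. This gives

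$$g_r(a)=d(r)+r\varphi(a)-\bar\rho(a).$$

Letting $r\downarrow R=R(p)$ yields $g_R(a)=V(p)+R\,(\varphi(a)-p)-\bar\rho(a)$. The integral of this over $[0,x]$ is $xV+R(1-U)-A(x)=R-\tilde B$. The last claim follows from $g_R\ge0$. ∎

*Proof of Proposition 4.1.* Lemmas 5.1–5.3 give the first two claims. For the third, (4.1) implies

$$\Bigl(\frac{U(p)}p\Bigr)'=-\frac{\bar\rho(x(p))}{p^2}\ge-\frac{V(p)}{p^2}.$$

Also $U(\lambda)/\lambda=\int_\lambda^\infty V(q)q^{-2}\,dq$. Integrating from $p$ to $\lambda$ gives $U\le HV$.

If $X$ is exponential, then $\bar\rho=\delta+\mathbf E[X]\varphi$. It follows that $V(p)=\bar\rho(x(p))$, $R=\mathbf E[X]$, and $g_R=0$. Both inequalities are then equalities. ∎

## 6 A Sharp Reverse Hardy Inequality

This section proves Proposition 4.2. We first handle $c=\infty$. For finite $c$, we build $V$ by adding its tangent lines in order of increasing slope. Each tangent line is the curve of an M/M/1, so it suffices to control how an M/M/1 responds to a small change in its tail.

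Let $\Psi(t)=t+t\log(1/t)$ for $t\le1$ and $\Psi(t)=1$ for $t\ge1$. This is the image of $t\mapsto\min\{t,1\}$ under $H$. For $q\in[0,\rho]$, the two curves of the M/M/1 with mean size 1 are

$$v_\rho(q)=\delta+q,\qquad w_\rho(q)=\delta+\rho\Psi(q/\rho).$$

They satisfy $\int_0^\rho v_\rho^{-2}\,dq=\rho/\delta$ and $\int_0^\rho w_\rho^{-2}\,dq=s(\rho)$. Since $w_\rho>v_\rho$ on $(0,\rho)$, we have $C(\rho)>1$.

### 6.1 The Uncapped Case

**Lemma 6.1.** *Let $f$ be continuous, concave, and nondecreasing, with $f(0)=1-\rho$ and $f(p)=1$ for large $p$. Then*

$$\int_0^\infty\frac{f'}{(Hf)^2}\,dp\ge s(\rho),$$

*with equality if and only if $f$ is affine until it reaches 1.*

*Proof.* Integration by parts gives $Hf(p)=f(p)+\int_p^\infty(p/q)f'(q)\,dq$. By concavity, for $0<p<q$,

$$\frac pq\le\frac{f(p)-\delta}{f(q)-\delta}.$$

Therefore

$$Hf(p)\le f(p)+(f(p)-\delta)\log\frac{\rho}{f(p)-\delta}=w_\rho(f(p)-\delta).$$

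Changing variables to $f(p)-\delta$ proves the bound. Equality holds exactly when $(f(p)-\delta)/p$ is constant on $\{f<1\}$. ∎

Because $\int_0^\lambda R\,V^{-2}\,dp=\rho/\delta=C(\rho)s(\rho)$, taking $f=V$ proves the $c=\infty$ case of Proposition 4.2.

### 6.2 Perturbing the M/M/1

For $\zeta\in[0,\rho]$, define

$$\Phi_1(\rho,\zeta)=\int_0^\zeta\frac{2(\zeta-q)}{v_\rho(q)^3}\,dq,\qquad\Phi_2(\rho,\zeta)=\int_0^\zeta\frac{2\zeta\,(1-\Psi(q/\zeta))}{w_\rho(q)^3}\,dq.$$

These are the rates at which $\int V^{-2}$ and $\int(HV)^{-2}$ grow when we steepen the M/M/1 curve to the left of $\zeta$. The next lemma is the heart of the proof.

**Lemma 6.2.** *For all $\rho\in(0,1)$ and $\zeta\in[0,\rho]$, we have $C'(\rho)\ge0$ and*

$$\Phi_1(\rho,\zeta)-C(\rho)\Phi_2(\rho,\zeta)\le\zeta\,C'(\rho)\,s(\rho).$$

*Proof.* Fix $\rho$ and drop it from the notation. Let $\nu=\rho/\delta=Cs$ and

$$M(\zeta)=\frac{\Phi_1(\zeta)-C\Phi_2(\zeta)}\zeta.$$

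Note that $M(0+)=0$. We show that $M(\rho)=C's\ge0$ and that $M$ is largest at an endpoint.

*Step 1: $M(\rho)=C's$.* We have

$$\frac\nu\rho=\int_0^1\frac{dt}{(1-\rho(1-t))^2},\qquad\frac s\rho=\int_0^1\frac{dt}{(1-\rho(1-\Psi(t)))^2}.$$

Their derivatives with respect to $\rho$ are $\Phi_1(\rho)/\rho^2$ and $\Phi_2(\rho)/\rho^2$. The quotient rule gives $C'=M(\rho)/s$.

*Step 2: $M(\rho)\ge0$.* Direct integration gives $\Phi_1(\rho)=\int_\delta^1 2(1-t)t^{-3}\,dt=\nu^2$. Substituting $t=w(q)$ gives

$$\Phi_2(\rho)-\nu s=\int_\delta^1\Bigl(\frac{2(1-t)}t-\nu\Bigr)\frac{\omega(t)}{t^2}\,dt,\qquad\text{where }\omega(t)=\frac1{w'(w^{-1}(t))}.$$

If $\omega$ were constant, this integral would vanish. The term in parentheses decreases from positive to negative, and $\omega$ is increasing because $w$ is concave. Subtracting from $\omega$ its value at the sign change shows that the integral is at most 0. Hence $C\Phi_2(\rho)\le C\nu s=\nu^2=\Phi_1(\rho)$.

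*Step 3: $M'(\rho)>0$.* Let $m(\zeta)=\zeta^2M'(\zeta)/2$. Differentiating,

$$m(\zeta)=\int_0^\zeta q\left(\frac1{v(q)^3}-\frac{C\log(\zeta/q)}{w(q)^3}\right)dq.$$

We have $v'=1$, $w'(q)=\log(\rho/q)$, and $v(\rho)=w(\rho)=1$. Integrating by parts therefore gives

$$2m(\rho)=(\nu-\rho)-C(s-\rho)=(C-1)\rho>0.$$

*Step 4: $\{M'>0\}$ is an interval.* Let

$$K(\zeta)=\zeta m'(\zeta)=\frac{\zeta^2}{v(\zeta)^3}-C\int_0^\zeta\frac{q}{w(q)^3}\,dq,$$

so that

$$K'(\zeta)=\zeta\left(\frac{2\delta-\zeta}{v(\zeta)^4}-\frac{C}{w(\zeta)^3}\right).$$

For $\zeta>0$, we thus have $K'(\zeta)>0$ exactly when $\zeta<2\delta$ and

$$w(\zeta)^{3/4}(2\delta-\zeta)^{1/4}>C^{1/4}v(\zeta).$$

The left side is a weighted geometric mean of concave functions, so it is concave. The right side is affine. Hence $\{K'>0\}$ is an interval, possibly empty.

Now observe that if $f(0)=0$ and $\{f'>0\}$ is an interval, then $\{f>0\}$ is an interval. Indeed, such an $f$ is first nonincreasing, then increasing, then nonincreasing. Applying this to $K$ and then to $m$ shows that $\{m>0\}$ is an interval.

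By Step 3, this interval contains $\rho$. So $M$ is nonincreasing and then increasing, and $M(\zeta)\le\max\{0,M(\rho)\}=C's$. ∎

### 6.3 Adding Tangent Lines

*Proof of Proposition 4.2 for $c<\infty$.* For $r\ge c$, let

$$V_r(p)=\min_{0\le t\le r}\bigl(d(t)+tp\bigr),\qquad\rho_r=1-d(r)\in(0,\rho].$$

By (4.2), $V_r(p)=d(r)+rp$ for $p\le p_r$, and $V_r(p)=V(p)$ for $p\ge p_r$. So $V_r'=\min\{R,r\}$, and Lemma 6.1 applies to $V_r$ with load $\rho_r$. Define the Lipschitz functions

$$I(r)=\int_0^\lambda\frac{\min\{R,c\}}{V_r^2}\,dp,\qquad J(r)=\int_0^\lambda\frac{\min\{R,c\}}{(HV_r)^2}\,dp.$$

As $r\to\infty$, we have $V_r\downarrow V$ and $\rho_r\to\rho$. It therefore suffices to show that $C(\rho_r)J(r)-I(r)\ge0$ for all $r\ge c$.

Because $\min\{R,c\}\ge(c/r)V_r'$, Lemma 6.1 gives

$$J(r)\ge\frac cr\,s(\rho_r).\tag{6.1}$$

Also $I(c)=\rho_c/(1-\rho_c)=C(\rho_c)s(\rho_c)$. So the claim holds at $r=c$.

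It remains to show that $C(\rho_r)J(r)-I(r)$ is nondecreasing. For almost every $r$,

$$\partial_r\rho_r=p_r,\qquad\partial_rV_r(p)=-(p_r-p)^+,\qquad\partial_rHV_r(p)=-p_r\bigl(1-\Psi(p/p_r)\bigr).$$

The last two derivatives vanish unless $p<p_r$. In that case $R(p)\ge r$, so the weight $\min\{R,c\}$ equals $c$.

Let $\zeta=rp_r$, which is at most $\rho_r$ by (4.2). Applying $H$ to the bound $V_r(p)\le\min\{1,d(r)+rp\}$ gives $HV_r(p)\le w_{\rho_r}(rp)$ for $p\le p_r$. Substituting $q=rp$, we obtain

$$I'(r)=\frac c{r^2}\,\Phi_1(\rho_r,\zeta),\qquad J'(r)\ge\frac c{r^2}\,\Phi_2(\rho_r,\zeta).$$

Combining these with (6.1) and both parts of Lemma 6.2,

$$\frac{d}{dr}\bigl(C(\rho_r)J(r)-I(r)\bigr)\ge\frac c{r^2}\Bigl(\zeta\,C'(\rho_r)s(\rho_r)+C(\rho_r)\Phi_2(\rho_r,\zeta)-\Phi_1(\rho_r,\zeta)\Bigr)\ge0.\qquad∎$$

## 7 Load-Free Bounds for M-Gittins

This section proves Proposition 4.3. Its first claim is part of Lemma 5.2. For the second we argue one valley at a time, following the hill-and-valley method of [11, 15].

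**Lemma 7.1.** $N^{\text{M-Gittins}}\le\int_0^\lambda A(x(p))\,V(p)^{-2}\,dp$.

*Proof.* Almost every size $x$ outside the valleys equals $z(r)$, where $r$ is its M-Gittins rank. For such $x$, (4.2) gives $V(\varphi(x))=\bar\rho(x)$. The integrand of (K4) is then exactly $A(x)/V(\varphi(x))^2$.

Now consider a valley $(y,z)$ of rank $r$. By (K1), $z$ maximizes $\bar\rho-r\varphi$. So does $y=\lim_{t\uparrow r}z(t)$, by continuity. Hence $V$ is affine with slope $r$ on $[\varphi(z),\varphi(y)]$, with endpoint values $\bar\rho(z)$ and $\bar\rho(y)$. Let

$$Q=\int_{\varphi(z)}^{\varphi(y)}\frac{dp}{V^2}=\frac{\varphi(y)-\varphi(z)}{\bar\rho(y)\bar\rho(z)}=\frac1r\left(\frac1{\bar\rho(z)}-\frac1{\bar\rho(y)}\right).$$

On this interval, Lemma 5.3 gives $\tilde B\ge r-\int_0^zg_r(a)\,da=\tau(z)+ru(z)$. Since $A(x)/V^2=\tilde B/V^2+(U/V)'$,

$$\int_{\varphi(z)}^{\varphi(y)}\frac{A(x)}{V^2}\,dp\ge\bigl(\tau(z)+ru(z)\bigr)Q+\frac{u(y)}{\bar\rho(y)}-\frac{u(z)}{\bar\rho(z)}=\tau(z)Q+\frac{u(y)-u(z)}{\bar\rho(y)}.$$

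The right side is the valley's contribution to (K4). Summing over valleys completes the proof. ∎

The next lemma adapts the classical argument that bounded expected remaining size forces an exponential tail. The new point is that queue length controls the prefactor.

**Lemma 7.2.** *Let $n=N^{\text{Gittins}}$. For all $r>0$ and $\theta\ge2$,*

$$\bar\rho(\theta r)-d(r)\le2(n+1)e^{-\theta}\,\bar\rho(z(r)).$$

*Proof.* Let $z=z(r)$ and $f(a)=\bar\rho(a)-d(r)$. The definition of $d$ gives $f\le r\varphi=-rf'$, so $e^{a/r}f(a)$ is nonincreasing.

Let $t=\min\{\theta r,z\}$ and $\sigma=t/r$. It suffices to show $e^\sigma f(t)\le2(n+1)\bar\rho(z)$, and we may assume $f(t)>0$.

We bound $\tau(t)$ from both sides. First,

$$\tau(t)=\int_0^t\bigl(f(a)-f(t)\bigr)da\ge rf(t)\,(e^\sigma-1-\sigma).$$

Second, $b_r(a)=z$ for $a<z$, so (K2) gives $W(r)\ge\tau(z)/\bar\rho(z)\ge\tau(t)/\bar\rho(z)$. Monotonicity of $W$ gives $n\ge W(r)/r$. Together these imply

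$$f(t)\,(e^\sigma-1-\sigma)\le n\bar\rho(z).$$

There are two cases, and each yields the desired bound.

- If $t=\theta r$, then $\sigma\ge2$, so $e^\sigma\le2(e^\sigma-1-\sigma)$.
- If $t=z$, then $f(t)\le\bar\rho(z)$, and $e^\sigma\le2(e^\sigma-1-\sigma)+2$ for all $\sigma\ge0$. ∎

*Proof of Proposition 4.3.* Only the last claim remains. Fix $p$ and take $r>R(p)$. By (4.2), $p_r\le p$, so $\bar\rho(z(r))\le d(r)+rp$. By (4.1) and Lemma 7.2,

$$U(p/\theta)\le\bar\rho(\theta r)+rp\le\bigl(1+2(n+1)e^{-\theta}\bigr)\bigl(d(r)+rp\bigr).$$

As $r\downarrow R(p)$, the last factor tends to $V(p)$. ∎

## 8 Conclusion

We have found the largest possible value of job size information for mean response time in the M/G/1. Under standard smoothness assumptions, the M/M/1 is the unique worst case at every load (Theorem 3.1). The value is also at most logarithmic in the mean queue length (Theorem 3.2).

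Two natural strengthenings remain open. First, we do not know whether M-Gittins obeys the exact bound $C(\rho)$. Since $N^{\text{Gittins}}\le\rho/\delta$, Theorem 3.2 shows that it does so up to an additive constant. Second, we do not know whether the M/M/1 is exactly extremal when one fixes $n=N^{\text{Gittins}}$ instead of the load. That would mean $N^{\text{SRPT}}\ge s(n/(n+1))$ for every distribution.

## Appendix A: Heavy-Traffic Expansion of $C(\rho)$

Here we prove (3.1), whose leading term is due to Bansal [1].

Let $\bar G(x)=(1+x)e^{-x}$. Substituting $q=\rho e^{-x}$ in the definition of $s(\rho)$ gives $1/C(\rho)=\mathbf E[1/Y]$, where $Y$ has the probability density

$$f(x)=\frac{\delta\,xe^{-x}}{(\delta+\rho\bar G(x))^2},\qquad x>0.$$

For $\rho>1/2$, let $\ell$ solve $\rho\bar G(\ell)=\delta$. Then $\ell=L+\log L+o(1)$ as $\rho\to1$. Writing $x=\ell+t$,

$$f(x)=\frac{x}{\rho(1+x)}\cdot\frac{\gamma}{(1+\gamma)^2},\qquad\text{where }\gamma=\frac{1+\ell+t}{1+\ell}\,e^{-t}.$$

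For fixed $t$, this tends to the symmetric density $e^{-t}/(1+e^{-t})^2$. Moreover,

$$\frac{\gamma}{(1+\gamma)^2}\le\min\{\gamma,1/\gamma\}\le(1+|t|)e^{-|t|}.$$

By dominated convergence, $\mathbf E[Y-\ell]\to0$ and $\mathbf E[(Y-\ell)^2/Y]\to0$. Taking expectations in the identity

$$\frac1Y=\frac1\ell-\frac{Y-\ell}{\ell^2}+\frac{(Y-\ell)^2}{\ell^2Y}$$

gives $1/C(\rho)=1/\ell+o(\ell^{-2})$. Therefore $C(\rho)=\ell+o(1)$. ∎
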